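# Defeasible Reasoning via Fitting's Semantics: A Tight Arity Bound on Unordered Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher compiled the defeasible logic $DL(\partial_{||})$ to Datalog$^\neg$ and showed that, once a stratified "floor" of the compiled program has been evaluated, the remainder can be executed under Fitting's semantics. We determine the cost of doing without the floor. For function-free theories whose derived predicates have at most $k$ arguments, over finite unordered databases, derived predicates with $2k$ arguments are sufficient and, for every $k\ge 1$, necessary in the worst case. The lower bound holds against programs of any size. It uses a theory with four rules and no priorities, one of whose input predicates has $2k$ arguments. The same bound is tight for translating stratified programs to Fitting's semantics, and for obtaining the consequences of such theories in the conventional defeasible logic $DL(\partial)$. On ordered databases, $k+2$ arguments suffice.

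## 1 Introduction

A logic that is compiled to Datalog$^\neg$ can run only on systems that support the semantics assumed by the compiler. Fitting's semantics (Fitting 1985) demands particularly little of a system. It is computed by propagating truth and falsity through the clauses, without detecting loops and without dividing the computation into stages. On finite function-free theories it is also the notion of failure underlying conventional defeasible logic (Maher and Governatori 1999).

Maher (2021) came close to this target for the scalable defeasible logic $DL(\partial_{||})$ of Maher et al. (2020). His compiled program is intended for the well-founded semantics (Van Gelder et al. 1991), but it has a stratified lower part, called the *floor*, above which Fitting's semantics is enough. He notes that, under Fitting's semantics alone, the order of computation would have to be programmed explicitly.

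In this paper we determine what that costs, over all possible compilations. The measure is the arity of the *derived* predicates, those that the system must compute. When the floor is available, a theory whose derived predicates have $k$ arguments needs only derived predicates with $k$ arguments. For function-free theories over finite databases we prove the following.

1. The floor can always be eliminated by using derived predicates with $2k$ arguments (Theorem 6). This is an application of the classical method of stage comparison.
2. For every $k\ge1$ there is a four-rule theory for which $2k-1$ arguments do not suffice on unordered databases (Theorem 12). Indeed, every sound program of that arity misses all the conclusions for one predicate, on some database where such conclusions exist.
3. The bound $2k$ is also tight, on unordered databases, when the target is the conventional defeasible logic $DL(\partial)$ (Theorem 14).
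4. If the database includes a linear order, $k+2$ arguments suffice (Theorem 15).

The second item is the main result. Over $n$ constants, it means that eliminating the floor can raise the number of ground derived atoms from $O(n^k)$ to $\Omega(n^{2k})$. It also shows that the doubling of arity in stage comparison is unavoidable in any translation from the stratified semantics to Fitting's semantics. Input predicates are not counted in the arity, and the theory used for the lower bound has one with $2k$ arguments.

The proof uses databases in which $k$-tuples are arranged in layers and carry hidden heights. An atom with fewer than $2k$ arguments sees heights in only one layer, and a clause can pass only monotone information about heights between layers. Dickson's lemma then limits what a program can learn about large heights, so that it cannot soundly report a tuple as unreachable.

Sections 2 and 3 give the background on logic programs and defeasible logics. Section 4 recalls the compiled program and discusses earlier work. Section 5 eliminates the floor, and Section 6 proves the lower bound. Section 7 treats $DL(\partial)$ and ordered databases.

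## 2 Logic Programming

### 2.1 Programs and Databases

Terms are constants or variables. Predicates are divided into *input* predicates, of which there are a fixed finite number, and *derived* predicates. A *program* is a finite set of clauses

$$A \;\text{:-}\; B_1,\dots,B_i,\ \mathit{not}\ C_1,\dots,\mathit{not}\ C_j$$

whose heads have derived predicates. Its *arity* is the greatest arity of its derived predicates. It is *safe* if each variable of each clause occurs in a positive body literal.

A *database* is a finite set of ground input atoms. A program is evaluated on a database over the *universe* of constants that occur in either, which we assume is non-empty. Except in Section 7.2, no order on the constants is provided.

A program is *stratified* if its derived predicates can be divided into a sequence of strata such that each clause uses derived predicates of its own or earlier strata, and negates only those of earlier strata. Input predicates may be used freely.

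### 2.2 Semantics

The *stratified semantics* takes the least model of each stratum in turn (Apt et al. 1988).

In *Fitting's semantics*, an input atom is true if it is in the database and false otherwise. Derived atoms are initially unknown. An atom becomes true when some ground clause for it has only true body literals. It becomes false when every ground clause for it has a false body literal. These steps are repeated until nothing changes. Over a finite universe this agrees with the semantics of Kunen (1987). If a set of predicates depends on no predicate outside the set, then its values can be computed first and held fixed while the others are computed.

We will prove the lower bound for a slightly more general formalism. An *alternating system* gives each of finitely many derived predicates one definition, of the form

$$p(\vec X)\leftarrow \exists \vec Y\,\theta \qquad\text{or}\qquad p(\vec X)\leftarrow \forall \vec Y\,\theta .$$

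Here $\vec X\vec Y$ is a list of distinct variables, including all those in $\theta$, and $\vec Y$ may be empty. The formula $\theta$ is built with $\wedge$ and $\vee$ from equations, disequations, input atoms, negated input atoms, and *unnegated* derived atoms. Arity and universe are defined as for programs.

An *interpretation* is a set of ground derived atoms. On a database, the definitions determine a monotonic operator $\Gamma$ on interpretations. The atoms in its least fixedpoint are said to be true.

**Lemma 1.** For every program $P$ there is an alternating system of the same arity, with predicates $p^+$ and $p^-$ for each derived predicate $p$ of $P$, such that on every database $p^+(\vec a)$ is true iff $p(\vec a)$ is true in Fitting's semantics, and $p^-(\vec a)$ is true iff $p(\vec a)$ is false.

*Proof.* Let $\vec Y$ list the variables in the clauses for $p$, and let $\vec X$ be new variables. Define

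$$p^+(\vec X)\leftarrow\exists\vec Y\bigvee\Big(\vec X=\vec a\wedge\bigwedge_{b\in B}b^+\Big),\qquad p^-(\vec X)\leftarrow\forall\vec Y\bigwedge\Big(\vec X\ne\vec a\vee\bigvee_{b\in B}b^-\Big),$$

where the outer connectives range over the clauses $p(\vec a)\,\text{:-}\,B$. Here $(\mathit{not}\ b)^+=b^-$ and $(\mathit{not}\ b)^-=b^+$. For an input atom, $b^+=b$ and $b^-=\neg b$. These definitions state exactly the two steps of Fitting's semantics. ∎

## 3 Defeasible Logics

A *theory* $D$ consists of finitely many rules and an acyclic superiority relation $>$ on them. A rule has a set of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$), or a defeater ($\leadsto$). We call strict and defeasible rules *supportive*, and write ${\sim}q$ for the complement of a literal $q$.

Throughout, theories are function-free, and each variable in the head of a rule occurs in its body. The facts are supplied by a database $F$. Input predicates occur only in rule bodies, unnegated. This loses nothing, since facts for any other literal can be introduced by a strict rule from a new input predicate. The *arity* of $D$ is the greatest arity of its derived predicates.

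For a set $M$ of ground literals, a rule is *$M$-applicable for $q$* if it has a ground instance with head $q$ and body contained in $M$. The logic $DL(\partial_{||})$ computes three closures in succession.

- $P_\Delta$ is the least superset of $F$ containing every $q$ for which a strict rule is $P_\Delta$-applicable.
- $P_\lambda$ is the least superset of $P_\Delta$ containing every $q$ such that ${\sim}q\notin P_\Delta$ and a supportive rule is $P_\lambda$-applicable for $q$.
- $P_{\partial_{||}}$ is the least superset of $P_\Delta$ containing every $q$ such that:
  1. some supportive rule $r$ is $P_{\partial_{||}}$-applicable for $q$;
  2. ${\sim}q\notin P_\Delta$; and
  3. for every rule $s$ that is $P_\lambda$-applicable for ${\sim}q$, some supportive rule $t>s$ is $P_{\partial_{||}}$-applicable for $q$.

The members of $P_{\partial_{||}}$ are the *consequences* of $D$ on $F$. Condition 3 expresses team defeat. The logic $DL(\partial_{||}^*)$ uses individual defeat, which requires $t=r$.

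**Example 2.** For $k\ge1$, let $D_k$ be the following theory, where $\vec X$ and $\vec Y$ are disjoint lists of $k$ distinct variables and the superiority relation is empty.

$$\begin{array}{lrcl}
r_1:& \mathit{start}(\vec X)&\Rightarrow&\mathit{reach}(\vec X)\\
r_2:& \mathit{reach}(\vec X),\ \mathit{edge}(\vec X,\vec Y)&\Rightarrow&\mathit{reach}(\vec Y)\\
r_3:& \mathit{node}(\vec X)&\Rightarrow&\mathit{lost}(\vec X)\\
r_4:& \mathit{reach}(\vec X)&\Rightarrow&\neg\mathit{lost}(\vec X)
\end{array}$$

The input predicates are $\mathit{start}$, $\mathit{edge}$ and $\mathit{node}$, so $D_k$ has arity $k$. We have $P_\Delta=F$, and $\mathit{reach}(\vec a)\in P_\lambda$ iff $\vec a$ is reachable from a start tuple. Hence, in both logics, $\mathit{lost}(\vec a)$ is a consequence iff $\mathit{node}(\vec a)\in F$ and $\vec a$ is unreachable.

## 4 The Compiled Program and its Floor

A program *implements* $D$ under a given semantics if, on every database and for every derived ground literal $q(\vec a)$, the atom $\mathtt{defeasibly}_q(\vec a)$ is true iff $q(\vec a)$ is a consequence of $D$. Other atoms of this form may be either false or unknown.

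We recall the program of Maher (2021), with its auxiliary predicates for rule bodies unfolded and rule labels moved into predicate names. For a rule body $B$, let $\mathtt{lambda}(B)$ be the result of replacing each derived literal $q(\vec b)$ by $\mathtt{lambda}_q(\vec b)$, leaving input atoms unchanged. Define $\mathtt{definitely}(B)$ and $\mathtt{defeasibly}(B)$ in the same way.

For each derived predicate or negated derived predicate $q$, there are the clauses

$$\mathtt{lambda}_q(\vec X)\ \text{:-}\ \mathtt{definitely}_q(\vec X).\qquad \mathtt{defeasibly}_q(\vec X)\ \text{:-}\ \mathtt{definitely}_q(\vec X).$$

A rule $r$ with body $B$ and head $q(\vec a)$ contributes

$$\begin{array}{lll}
\mathtt{definitely}_q(\vec a)&\text{:-}\ \mathtt{definitely}(B). & (r\text{ strict})\\
\mathtt{lambda}_q(\vec a)&\text{:-}\ \mathtt{lambda}(B),\ \mathit{not}\ \mathtt{definitely}_{\sim q}(\vec a). & (r\text{ supportive})\\
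\mathtt{defeasibly}_q(\vec a)&\text{:-}\ \mathtt{defeasibly}(B),\ \mathit{not}\ \mathtt{definitely}_{\sim q}(\vec a),\ \mathit{not}\ \mathtt{overruled}_q(\vec a). & (r\text{ supportive})\\
\mathtt{overruled}_{\sim q}(\vec a)&\text{:-}\ \mathtt{lambda}(B),\ \mathit{not}\ \mathtt{defeated}_r(\vec a). & \\
\mathtt{defeated}_s(\vec a)&\text{:-}\ \mathtt{defeasibly}(B). & (r\text{ supportive})
\end{array}$$

where $s$ ranges over the rules for ${\sim}q$ with $r>s$. For individual defeat, the third clause uses $\mathtt{overruled}_r$ in place of $\mathtt{overruled}_q$. The last two are then replaced by $\mathtt{overruled}_t(\vec a)\ \text{:-}\ \mathtt{lambda}(B)$, for each rule $t$ for ${\sim}q$ that is not superior to $r$.

In either case the program has the same arity as $D$. Its *floor* consists of the clauses for the $\mathtt{definitely}$ and $\mathtt{lambda}$ predicates.

**Proposition 3** (Maher 2021, Sections 7 and 8). The floor is stratified, and its stratified semantics gives the derived literals of $P_\Delta$ and $P_\lambda$. When the floor predicates are fixed at these values, $\mathtt{defeasibly}_q(\vec a)$ is true in Fitting's semantics of the remaining clauses iff $q(\vec a)$ is a consequence of $D$.

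For the clauses displayed here this can be checked directly. The floor transcribes the first two closures. Above it, $\mathtt{overruled}_q(\vec a)$ becomes false exactly when condition 3 is met by the $\mathtt{defeasibly}$ atoms made true so far, and likewise for individual defeat.

**Example 4.** On the database $\{\mathit{node}(a),\mathit{edge}(a,a)\}$, the theory $D_1$ has the consequence $\mathit{lost}(a)$. If Fitting's semantics is applied to the whole compiled program, $\mathtt{lambda}_{\mathit{reach}}(a)$ depends on itself and remains unknown. So $\mathtt{defeasibly}_{\mathit{lost}}(a)$ remains unknown too.

Maher and Governatori (1999) separated a defeasible logic into a method of conflict resolution and a notion of failure. Antoniou et al. (2006) showed that $DL(\partial)$ corresponds exactly to a metaprogram under Kunen's semantics, but only partly under the stable semantics. From this and related work, Maher (2021) concludes that structured mappings between different notions of failure are difficult. Maher et al. (2020) compare the expressiveness of $DL(\partial_{||})$ and $DL(\partial)$ through simulations, but arity is not their measure.

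In finite model theory, Immerman (1986) proved that least fixedpoints are closed under complement on finite structures, using the stage comparison relations of Moschovakis (1974). These relations compare two tuples and so have twice the original arity. Flum et al. (1997) used related ideas to remove undefined answers from Datalog$^\neg$ queries.

For $k=1$, the need to increase the arity follows from the theorem of Fagin (1975) that connectivity is not expressible in existential monadic second-order logic. If $D_1$ had a monadic implementation, then "no node is lost" could be expressed by asserting the existence of a suitable prefixedpoint. For larger $k$, the arity hierarchies of Afrati and Cosmadakis (1989) and Grohe (1996) show that additional arguments give additional expressive power. They do not measure the cost of complementing a query of a given arity, and we know of no earlier lower bound above $k$ for this problem when $k\ge2$.

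## 5 Eliminating the Floor

The following is stage comparison, written in clausal form. We include the proof to confirm that no auxiliary predicate needs more than $2k$ arguments.

**Proposition 5.** Let $P$ be a stratified program of arity at most $k$, where $k\ge1$. There is a safe program $P'$ of arity at most $2k$, with the same constants, such that on every database Fitting's semantics of $P'$ is two-valued on the predicates of $P$ and agrees there with the stratified semantics of $P$.

*Proof.* We replace one stratum at a time, so we may assume that the predicates of earlier strata are two-valued and correct. Add a new proposition, defined by a unit clause, to the current stratum.

Let $x,y,x_i$ range over the atoms of this stratum. Write each clause as $x\ \text{:-}\ G,x_1,\dots,x_r$, where $G$ contains the literals on input predicates and earlier strata. Replace it by

$$\begin{array}{ll}
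\mathtt{der}(x)&\text{:-}\ G,\ \mathtt{der}(x_1),\dots,\mathtt{der}(x_r).\\
\mathtt{le}(x,y)&\text{:-}\ G,\ \mathit{not}\ \mathtt{le}(y,x_1),\dots,\mathit{not}\ \mathtt{le}(y,x_r).\\
\mathtt{more}(y)&\text{:-}\ G,\ \mathtt{le}(x_1,y),\dots,\mathtt{le}(x_r,y),\ \mathit{not}\ \mathtt{le}(x,y).
\end{array}$$

For all $x$ and $y$, add

$$\begin{array}{ll}
\mathtt{out}(x)&\text{:-}\ \mathtt{der}(y),\ \mathit{not}\ \mathtt{more}(y),\ \mathit{not}\ \mathtt{le}(x,y).\\
x&\text{:-}\ \mathit{not}\ \mathtt{out}(x).
\end{array}$$

These are schemas. For example, $\mathtt{le}(p(\vec a),p'(\vec b))$ stands for $\mathtt{le}_{p,p'}(\vec a,\vec b)$, and an unrestricted atom gives one clause for each predicate of the stratum, with new variables as arguments. Thus the arity is at most $2k$.

For a ground atom $x$, let $|x|\ge1$ be the step at which $x$ enters the bottom-up computation of the stratum's least model, or $\infty$ if it never does. Then $\mathtt{der}(x)$ is true iff $|x|$ is finite.

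We claim that, if $n=\min(|x|,|y|)$ is finite, then $\mathtt{le}(x,y)$ is true when $|x|\le|y|$ and false otherwise. We use induction on $n$.

- Suppose $|x|=n\le|y|$. Some ground clause for $x$ has $G$ true and all $|x_i|<n$. Each $\mathtt{le}(y,x_i)$ is false by induction, so $\mathtt{le}(x,y)$ is true.
- Suppose $|y|=n<|x|$. Every ground clause for $x$ with $G$ true has some $|x_i|\ge n$. Then $\mathtt{le}(y,x_i)$ is true by the first case, so $\mathtt{le}(x,y)$ is false.

It follows that, for finite $|y|$, the atom $\mathtt{more}(y)$ is true if some atom enters at step $|y|+1$, and false otherwise.

If $|x|=\infty$, choose $y$ with the greatest finite $|y|$, which exists because of the new proposition. This $y$ makes $\mathtt{out}(x)$ true. If $|x|$ is finite, then for each $y$ either $|x|\le|y|$ and $\mathtt{le}(x,y)$ is true, or $|y|<|x|$ and $\mathtt{more}(y)$ is true. So $\mathtt{out}(x)$ is false. In both cases $x$ receives the correct value.

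Finally, define a unary predicate $\mathtt{dom}$, true of the whole universe, by projecting the input predicates and listing the program's constants. Adding $\mathtt{dom}(X)$ to the other clauses, for each variable $X$, makes them safe without changing their semantics. ∎

**Theorem 6.** Let $k\ge1$. Every theory of arity at most $k$, in $DL(\partial_{||})$ or $DL(\partial_{||}^*)$, is implemented under Fitting's semantics by a safe program of arity at most $2k$.

*Proof.* Apply Proposition 5 to the floor and keep the remaining clauses, which are safe. The floor predicates now take their intended values under Fitting's semantics, so Proposition 3 applies. ∎

## 6 The Lower Bound

Fix $k\ge1$ and an alternating system $S$ of arity less than $2k$, over the input predicates of $D_k$. Choose $m\ge2k$ so that no definition in $S$ has more than $m$ variables. We will construct a database in which every node is reachable, and another with unreachable nodes. Anything that $S$ derives about an unreachable node of the second database, it will also derive about a node of the first.

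### 6.1 Terrains

For $N\ge1$, let $H_N=\{0,\dots,N\}$ and $H_N^\infty=H_N\cup\{\infty\}$, where $\infty+1=\infty$. Let $H$ be one of these sets. A *terrain* over $H$ has the following components.

- It has a finite set of *points*, distinct from the constants of $S$. Each point has a *sort* $(i,j)$, where $i$ is an integer modulo $m+1$, called its *layer*, and $1\le j\le k$. A *node* of layer $i$ is a $k$-tuple whose $j$th entry has sort $(i,j)$, for each $j$.
- Each node $t$ has a *height* $h(t)\in H$.
- It has a set of *edges* $(t,u)$ between nodes. For each edge, $u$ is in the layer following that of $t$, and

$$h(u)\le h(t)+1. \tag{1}$$

We regard a terrain as a database. It contains $\mathit{node}(t)$ for each node, $\mathit{start}(t)$ for each node of height 0, and $\mathit{edge}(t,u)$ for each edge. Heights are not otherwise recorded.

Any subset of the points induces a subterrain. An *embedding* is an isomorphism onto an induced subterrain, so it preserves sorts, heights, edges and non-edges. A terrain $T$ over $H$ is *rich* if, for every terrain $W$ over $H$ with at most $m$ points, every embedding into $T$ of a (possibly empty) induced subterrain of $W$ extends to $W$. The existence proof is the usual one for extension axioms (Fagin 1976).

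**Lemma 7.** There is a rich terrain over $H$. In every rich terrain, each point belongs to a node, and a node is reachable from a start node iff its height is finite.

*Proof.* Take $n$ points of each sort and choose the heights independently and uniformly. Toss an independent fair coin for each ordered pair of nodes. Make the pair an edge if this is permitted and the coin shows heads.

It suffices to extend embeddings by one point. Fix a set $U$ of fewer than $m$ points, condition on the terrain it induces, and fix a one-point extension of that terrain. Each point $y\notin U$ of the required sort realizes the extension with probability at least $\varepsilon=|H|^{-m^k}2^{-m^{2k}}$. These events are independent, because the event for $y$ concerns only nodes and pairs within $U\cup\{y\}$ that involve $y$. Thus all candidates fail with probability at most $(1-\varepsilon)^{n-m}$. There are polynomially many sets $U$ and boundedly many extensions of each. So a rich terrain exists for large $n$.

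In a rich terrain, each point extends to a node. Since $m\ge2k$, each node of finite height $d>0$ has a predecessor of height $d-1$, and hence is reachable. By (1), all predecessors of a node of height $\infty$ have height $\infty$, so such a node is unreachable. ∎

In the rest of this section, a *tuple* is a list of at most $m$ points and constants of $S$. Its nodes are the nodes whose entries all occur in it.

Two tuples, possibly from different terrains, have the same *shape* if matching them position by position gives a bijection between their entries that fixes constants of $S$ and preserves sorts and the truth values of input atoms. We identify corresponding nodes, and so speak of the nodes, edges and start nodes of a shape. The set of shapes is finite and does not depend on $N$.

The *profile* $h_{\vec w}$ of a tuple $\vec w$ assigns to each node of its shape the height of that node in $\vec w$. A function from the nodes of a shape to $H$ is *admissible* if it is zero exactly on the start nodes and satisfies (1) on each edge. Comparisons and minima of such functions are taken pointwise.

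We will use three facts.

**(E)** Let $\sigma$ be a shape and $g$ an admissible function into $H$. In a rich terrain over $H$, suppose that a (possibly empty) tuple $\vec a$ has the shape and profile that $\sigma$ and $g$ prescribe for their initial positions. Then $\vec a$ extends to a tuple of shape $\sigma$ and profile $g$. This is richness, applied to the terrain described by $\sigma$ and $g$.

**(L)** The nodes in the argument tuple of a derived atom all lie in one layer. Indeed, two nodes of different layers involve $2k$ distinct points. This is the purpose of the bound on arity.

**(P)** Each shape has no point in at least one of the $m+1$ layers. For each shape, fix such a layer and number the others $1,\dots,m$ in cyclic order after it. Every edge of the shape increases this number by one. Consequently, no non-empty path in the shape joins two nodes of the same layer, and every path has fewer than $m$ edges. By (1), a node with a path in the shape to a node of height at least $c+m$ has height at least $c$.

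### 6.2 Lowering Heights

Throughout this subsection we work in a rich terrain over $H_N$.

For $c\ge1$, write $\vec w\,'\sqsubseteq_c\vec w$ if the two tuples have the same shape and

$$h_{\vec w'}\le h_{\vec w},\qquad \min(h_{\vec w'},c)=\min(h_{\vec w},c).$$

That is, heights may be lowered, but not below $c$. An interpretation $I$ is *$c$-closed* if $p(\vec a)\in I$ and $\vec a\,'\sqsubseteq_c\vec a$ imply $p(\vec a\,')\in I$. In that case $I$ is $c'$-closed for all $c'\ge c$, and membership in $I$ depends only on the predicate, shape and profile.

Consider a definition with variables $\vec X\vec Y$ and formula $\theta$. The shape of a tuple of values for these variables determines the truth of all equations and input atoms in $\theta$. This gives a fourth fact.

**(M)** If $I$ is $c$-closed and $\vec w\,'\sqsubseteq_c\vec w$, then each derived atom of $\theta$ that is true in $I$ at $\vec w$ is true at $\vec w\,'$. Hence, if $\theta$ is true at $\vec w$, it is true at $\vec w\,'$.

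Our aim is to show that the least fixedpoint is $C$-closed for some $C$ independent of $N$. A universal definition can increase the required value of $c$, so we must bound how often this happens.

Let $\sigma$ be a shape for $\vec X\vec Y$ whose $\vec X$-part contains a node. Call the nodes of that part *head nodes*. By (L) they lie in one layer. Using the numbering in (P), call a node of $\sigma$ *early*, *middle* or *late* according as its layer precedes, equals or follows that layer. Call a derived atom of $\theta$ *early* if its arguments contain an early node. By (L), all the nodes of such an atom are early.

A *cut* $\tau$ consists of a universal definition, such a shape $\sigma$, and a set $J$ of early atoms. There are finitely many cuts, independently of $N$. For an interpretation $I$, let $Z_\tau(I)$ be the set of functions $v$ from the middle nodes to $H_N$ for which there is a tuple $\vec w$ of shape $\sigma$ such that

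- every atom in $J$ is false in $I$ at $\vec w$, and
- $v\le h_{\vec w}$ on the middle nodes.

The set $Z_\tau(I)$ is downward closed, and it can only shrink as $I$ grows. Call it *$c$-determined* if $\min(v,c)\in Z_\tau(I)$ implies $v\in Z_\tau(I)$.

**Lemma 8.** If $I$ is $c$-closed, then every $Z_\tau(I)$ is $(c+m)$-determined.

*Proof.* Let $\vec w$ witness that $\min(v,c+m)\in Z_\tau(I)$. Let $U$ be the set of nodes of $\sigma$ that have a path, possibly empty, to a middle node $u$ with $v(u)>c+m$. Each such $u$ has $h_{\vec w}(u)\ge c+m$. By (P), all nodes in $U$ have height at least $c$ in $\vec w$.

Let $g$ equal $N$ on $U$ and $h_{\vec w}$ elsewhere. Only non-zero heights are raised, and $U$ is closed under predecessors, so $g$ is admissible. By (E), some tuple $\vec w^+$ has shape $\sigma$ and profile $g$.

We have $\vec w\sqsubseteq_c\vec w^+$, so by (M) the atoms in $J$ are false at $\vec w^+$. Also $v\le g$ on the middle nodes. Hence $v\in Z_\tau(I)$. ∎

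**Lemma 9.** If $I$ is $c$-closed and every $Z_\tau(I)$ is $c$-determined, then $\Gamma(I)$ is $c$-closed.

*Proof.* Let $p$ be a derived predicate whose definition has formula $\theta$, and let $\vec a\,'\sqsubseteq_c\vec a$. We must show that $p(\vec a)\in\Gamma(I)$ implies $p(\vec a\,')\in\Gamma(I)$.

If $\vec a$ contains no node then, by (E), $\vec a$ and $\vec a\,'$ have extensions of the same shapes and profiles, and the result follows from (M). So assume that $\vec a$ contains a node.

*Existential definitions.* Suppose $\theta$ is true at an extension $\vec w$ of $\vec a$. Define $g$ to be

- $h_{\vec a'}$ on the head nodes,
- $\min(h_{\vec w},c)$ on the late nodes, and
- $h_{\vec w}$ on all other nodes.

Then $\min(h_{\vec w},c)\le g\le h_{\vec w}$, so $g$ is zero exactly on the start nodes. Consider an edge $(t,u)$. If $u$ is late, then

$$g(u)=\min(h_{\vec w}(u),c)\le\min(h_{\vec w}(t),c)+1\le g(t)+1.$$

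Otherwise $t$ is early, and $g(u)\le h_{\vec w}(u)\le h_{\vec w}(t)+1=g(t)+1$. Thus $g$ is admissible.

By (E), $\vec a\,'$ has an extension $\vec w\,'$ with the shape of $\vec w$ and profile $g$. Since $\vec w\,'\sqsubseteq_c\vec w$, the formula $\theta$ is true at $\vec w\,'$.

*Universal definitions.* Suppose $\theta$ is false at an extension $\vec w\,'$ of $\vec a\,'$. We will find an extension of $\vec a$ at which it is false.

Let $\sigma$ be the shape of $\vec w\,'$, let $J$ be the set of early atoms false at $\vec w\,'$, and let $\tau$ be the resulting cut. Define $v$ to be $h_{\vec a}$ on the head nodes and $h_{\vec w'}$ on the other middle nodes. On the middle nodes we then have

$$h_{\vec w'}\le v,\qquad \min(v,c)=\min(h_{\vec w'},c). \tag{2}$$

So $\vec w\,'$ witnesses that $\min(v,c)\in Z_\tau(I)$. By hypothesis $v\in Z_\tau(I)$. Let $\vec w\,''$ be a witness for this, and define $g$ to be

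- $h_{\vec w''}$ on the early nodes,
- $v$ on the middle nodes, and
- $h_{\vec w'}$ on the late nodes.

This function is zero exactly on the start nodes. It satisfies (1) on edges between early nodes and on edges between late nodes. For an edge from an early node $t$ to a middle node $u$, we have $v(u)\le h_{\vec w''}(u)\le h_{\vec w''}(t)+1$. For an edge from a middle node $t$ to a late node $u$, we have $h_{\vec w'}(u)\le h_{\vec w'}(t)+1\le v(t)+1$. There are no other edges, so $g$ is admissible. By (E), $\vec a$ extends to a tuple $\vec w$ of shape $\sigma$ and profile $g$.

Consider a derived atom of $\theta$ that is false at $\vec w\,'$. If it is early, then it belongs to $J$ and is false at $\vec w\,''$. Its arguments have the same shape and profile at $\vec w$ as at $\vec w\,''$, so it is false at $\vec w$. If it is not early then, by (2), its argument tuple at $\vec w\,'$ is $\sqsubseteq_c$ its argument tuple at $\vec w$. Since $I$ is $c$-closed, it is again false at $\vec w$. Derived atoms occur only positively in $\theta$, so $\theta$ is false at $\vec w$. ∎

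Thus the threshold $c$ needs to increase only when some $Z_\tau$ shrinks. We bound the number of such steps by the standard argument for controlled bad sequences (see Figueira et al. 2011). It rests on the lemma of Dickson (1913): every infinite sequence $v_1,v_2,\dots$ in $\mathbb N^r$ has indices $i<j$ with $v_i\le v_j$.

**Proposition 10.** There is a number $C$, depending only on $S$, $k$ and $m$, such that for every $N$ the least fixedpoint of $S$ on any rich terrain over $H_N$ is $C$-closed.

*Proof.* Let $I_0=\emptyset$ and $I_{n+1}=\Gamma(I_n)$. Call step $n$ *critical* if $Z_\tau(I_{n+1})\ne Z_\tau(I_n)$ for some cut $\tau$. Put $c_0=1+m$. Put $c_{n+1}=c_n+m$ if step $n$ is critical, and $c_{n+1}=c_n$ otherwise.

We show by induction that $I_n$ is $c_n$-closed and every $Z_\tau(I_n)$ is $c_n$-determined. For $n=0$ this follows from Lemma 8, because $I_0$ is 1-closed. If it holds for $n$, then $I_{n+1}$ is $c_n$-closed by Lemma 9. The sets $Z_\tau(I_{n+1})$ are $c_{n+1}$-determined, by Lemma 8 if the step is critical and because they are unchanged otherwise.

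Suppose that $n$ is the $i$th critical step, so that $c_{n+1}=1+(i+1)m$. Choose a cut $\tau_i$ and a function $v\in Z_{\tau_i}(I_n)\setminus Z_{\tau_i}(I_{n+1})$, and let $v_i=\min(v,c_{n+1})$. Then $v_i\in Z_{\tau_i}(I_n)$ by downward closure, and $v_i\notin Z_{\tau_i}(I_{n+1})$ because that set is $c_{n+1}$-determined.

The sequence of pairs $(\tau_i,v_i)$ has two properties.

1. The values of $v_i$ are at most $1+(i+1)m$.
2. There are no $i<j$ with $\tau_i=\tau_j$ and $v_i\le v_j$.

The second holds because, just after the $i$th critical step, the downward closed set for $\tau_i$ still contains $v_j$ but does not contain $v_i$.

Now consider all finite sequences of cuts and natural-valued functions on their middle nodes that have these two properties. Ordered by extension, they form a tree that does not depend on $N$. It is finitely branching by the first property. It has no infinite branch, by the second property and Dickson's lemma, since some cut would recur infinitely often. By König's lemma it has a finite depth $d$. Hence there are at most $d$ critical steps, and we can take $C=1+(d+1)m$. ∎

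### 6.3 Unreachable Nodes

Let $N=C+m$. Let $A$ be a rich terrain over $H_N$, and let $B$ be a rich terrain over $H_N^\infty$.

An *image* of a tuple $\vec b$ of $B$ is a tuple of $A$ with the same shape and with profile $\min(h_{\vec b},N)$. This function is admissible, so every tuple has an image by (E).

**Proposition 11.** If $p(\vec b)$ is true in $S$ on $B$, then $p(\vec a)$ is true in $S$ on $A$, for every image $\vec a$ of $\vec b$.

*Proof.* Let $I$ be the least fixedpoint on $A$. It is $C$-closed by Proposition 10, so it treats all images of a tuple alike. Define an interpretation $I'$ on $B$ by putting $p(\vec b)\in I'$ iff $p(\vec a)\in I$ for the images $\vec a$ of $\vec b$. The formula $\theta$ of a definition is then true in $I'$ at a tuple iff it is true in $I$ at an image of that tuple.

We show that $\Gamma(I')\subseteq I'$ on $B$. The least fixedpoint on $B$ is then contained in $I'$, as required. Let $p(\vec b)\in\Gamma(I')$.

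Suppose the definition of $p$ is existential. Take an extension of $\vec b$ at which $\theta$ is true, and take an image of it. The initial part $\vec a$ of this image is an image of $\vec b$, and $p(\vec a)\in\Gamma(I)=I$. Hence $p(\vec b)\in I'$.

Suppose the definition is universal. Let $\vec a$ be an image of $\vec b$, and let $\vec w$ be any extension of $\vec a$ to the variables of the definition. We must show that $\theta$ is true in $I$ at $\vec w$.

Let $\sigma$ be the shape of $\vec w$. Let $U$ be the set of nodes of $\sigma$ with a path, possibly empty, to a head node whose height in $\vec b$ is $\infty$. Those head nodes have height $N=C+m$ in $\vec w$. By (P), every node in $U$ has height at least $C$ in $\vec w$. By (L) and (P), $U$ contains no head node whose height in $\vec b$ is finite.

Let $g$ equal $\infty$ on $U$ and $h_{\vec w}$ elsewhere. Since $U$ is closed under predecessors and contains no start node, $g$ is admissible. It agrees with $h_{\vec b}$ on the head nodes. By (E), $\vec b$ has an extension in $B$ of shape $\sigma$ and profile $g$. The formula $\theta$ is true there in $I'$, because $p(\vec b)\in\Gamma(I')$.

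Therefore $\theta$ is true in $I$ at an image $\vec w^+$ of that extension. The profile of $\vec w^+$ is $N$ on $U$ and $h_{\vec w}$ elsewhere, so $\vec w\sqsubseteq_C\vec w^+$. By (M), $\theta$ is true at $\vec w$. Thus $p(\vec a)\in\Gamma(I)=I$, and $p(\vec b)\in I'$. ∎

Call a $k$-ary derived predicate $\mathtt{goal}$ *sound* if, on every database, $\mathtt{goal}(\vec a)$ is true only when $\mathit{lost}(\vec a)$ is a consequence of $D_k$.

**Theorem 12.** Let $k\ge1$. Consider an alternating system, or a program under Fitting's semantics, of arity less than $2k$, in which $\mathtt{goal}$ is sound. There is a finite unordered database on which $D_k$ has a consequence $\mathit{lost}(\vec a)$, but no $\mathtt{goal}$ atom is true.

In particular, no program of arity less than $2k$ implements $D_k$ under Fitting's semantics, for either team or individual defeat.

*Proof.* By Lemma 1 it suffices to consider an alternating system $S$. Construct $A$ and $B$ as above. By Lemma 7 and Example 2, $D_k$ has no consequence $\mathit{lost}(\vec a)$ on $A$. On $B$ it has such a consequence exactly for the nodes of height $\infty$, and these exist by richness.

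Suppose $\mathtt{goal}(\vec b)$ is true on $B$. By Proposition 11, $\mathtt{goal}(\vec a)$ is true on $A$ for an image $\vec a$ of $\vec b$. This contradicts soundness. So $B$ is the required database. ∎

The theorem makes no assumption about the size or safety of the program, or the number of variables in its clauses. It also settles the corresponding question for logic programs.

**Corollary 13.** For each $k\ge1$, arity $2k$ is sufficient, and in the worst case necessary, for a program under Fitting's semantics to compute the true atoms of a stratified program of arity $k$ on all finite unordered databases.

*Proof.* Sufficiency is Proposition 5. For necessity, read $r_1$ and $r_2$ of Example 2 as clauses, add $\mathit{lost}(\vec X)\ \text{:-}\ \mathit{node}(\vec X),\ \mathit{not}\ \mathit{reach}(\vec X)$, and apply Theorem 12. ∎

## 7 Other Ways of Executing Theories

We consider two changes to the target system. The first leaves the bound unchanged, while the second lowers it.

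### 7.1 Conventional Defeasible Logic

One might try to execute a $DL(\partial_{||})$ theory by rewriting it for an implementation of $DL(\partial)$ (Antoniou et al. 2001). That logic derives conclusions $+d\,q$ and $-d\,q$, for $d\in\{\Delta,\partial\}$, with rules instantiated over the constants of the theory and database.

A rule is *$d$-applicable for $q$* if some ground instance with head $q$ has $+d\,b$ for all its body literals $b$. It is *$d$-discarded for $q$* if every ground instance with head $q$ has $-d\,b$ for some body literal $b$. The conclusions form the least set closed under the following inferences.

- Infer $+\Delta q$ if $q\in F$ or some strict rule is $\Delta$-applicable for $q$.
- Infer $-\Delta q$ if $q\notin F$ and all strict rules are $\Delta$-discarded for $q$.
- Infer $+\partial q$ if $+\Delta q$. Also infer it if $-\Delta{\sim}q$, some supportive rule is $\partial$-applicable for $q$, and every rule is either $\partial$-discarded for ${\sim}q$ or inferior to a supportive rule that is $\partial$-applicable for $q$.
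- Infer $-\partial q$ if $-\Delta q$ and one of the following holds: $+\Delta{\sim}q$; all supportive rules are $\partial$-discarded for $q$; or some rule $s$ is $\partial$-applicable for ${\sim}q$ and all supportive rules superior to $s$ are $\partial$-discarded for $q$.

We say that a $DL(\partial)$ theory *implements* $D$ if, on every database, its $+\partial$ conclusions for the derived literals of $D$ are exactly the derived consequences of $D$.

**Theorem 14.** Let $k\ge1$. Every theory of arity at most $k$, in $DL(\partial_{||})$ or $DL(\partial_{||}^*)$, is implemented by a $DL(\partial)$ theory of arity at most $2k$. On unordered databases, no $DL(\partial)$ theory of arity less than $2k$ implements $D_k$.

*Proof.* Take the program of Theorem 6, and note that it negates only derived predicates. Turn each clause into a defeasible rule, replacing $\mathit{not}\ p(\vec a)$ by a new atom $\mathit{fails}_p(\vec a)$. For each negated predicate $p$, of arity $r$, add

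$$\mathtt{dom}(X_1),\dots,\mathtt{dom}(X_r)\Rightarrow\mathit{fails}_p(\vec X),\qquad p(\vec X)\Rightarrow\neg\mathit{fails}_p(\vec X).$$

There are no priorities or strict rules, so $-\Delta q$ holds for every derived literal $q$. For every constant $a$ we obtain $+\partial\,\mathtt{dom}(a)$ and never $-\partial\,\mathtt{dom}(a)$. Hence $+\partial\,\mathit{fails}_p(\vec a)$ is inferred exactly from $-\partial\,p(\vec a)$, and $-\partial\,\mathit{fails}_p(\vec a)$ exactly from $+\partial\,p(\vec a)$. The predicates of the program have no opposing rules. For them, the inferences of $+\partial$ and $-\partial$ are therefore the two steps of Fitting's semantics. This proves the first statement.

For the second, we express any $DL(\partial)$ theory as an alternating system of the same arity. Use a predicate for each derived predicate and its negation, under each of the four tags. Tagged input atoms are replaced by input atoms or their negations. For each rule with body $B$ and head $q(\vec a)$, and each $d$, introduce predicates for applicability and discarding, defined respectively by

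$$\exists\vec Y\Big(\vec X=\vec a\wedge\bigwedge_{b\in B}+d\,b\Big)\qquad\text{and}\qquad\forall\vec Y\Big(\vec X\ne\vec a\vee\bigvee_{b\in B}-d\,b\Big),$$

where $\vec Y$ lists the variables of the rule. Since there are finitely many rules, each of the four inferences is a quantifier-free positive combination of these predicates and the tagged literals, all with arguments $\vec X$. Theorem 12 now applies. ∎

### 7.2 Ordered Databases

A database is *ordered* if it has an additional binary input predicate that is a strict linear order on the universe. With an order, atoms can be derived one at a time. Their history can then be stored in a search tree that shares its unchanged parts, as in persistent data structures (Driscoll et al. 1989). This avoids any predicate whose arguments include two whole tuples.

**Theorem 15.** Let $k\ge1$. On ordered databases, every theory of arity at most $k$, in $DL(\partial_{||})$ or $DL(\partial_{||}^*)$, is implemented under Fitting's semantics by a safe program of arity at most $k+2$.

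*Proof.* As in Section 5, it suffices to compute one stratum in a two-valued way, given the earlier strata. Safety is obtained with $\mathtt{dom}$ as before. Equality, successor, and the first and last constants are definable from the order by non-recursive clauses of arity at most 2.

*A sequential computation.* Write each ground atom of the stratum as a word $x_0x_1\cdots x_k$. Here $x_0$ is its predicate, and its arguments are padded with the first constant. Fix an order on the predicates and order words lexicographically. Let $\top$ be one further word, with a new and greatest first letter.

The *times* are all words consisting of a predicate of the stratum and $k$ constants, preceded by a time $0$, which is a word with another new first letter. First letters come from a fixed finite set and will be kept in predicate names. So a time occupies $k$ arguments.

Let $T(M)$ be the set of atoms derivable from $M$ by one application of a clause of the stratum. Put $M_0=\emptyset$. For a time $t$ with predecessor $t^-$, define

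$$K_t=(T(M_{t^-})\setminus M_{t^-})\cup\{\top\},\qquad \mathit{new}(t)=\min K_t,\qquad M_t=M_{t^-}\cup\{\mathit{new}(t)\}.$$

There are at least as many non-zero times as atoms. So at the last time, $M_t\setminus\{\top\}$ is the least model of the stratum.

*Looking up the history.* Let $\mathit{recent}(t,w)$ be the latest non-zero time $s\le t$ such that $\mathit{new}(s)$ begins with the word $w$, or $0$ if there is none. For $0\le j\le k$ and a letter $a$, put $\pi_j(0,a)=0$ and, for $t\ne0$,

$$\pi_j(t,a)=\mathit{recent}\big(t,\ \mathit{new}(t)_0\cdots\mathit{new}(t)_{j-1}\,a\big).$$

Given $t$ and $x_0\cdots x_j$, the *lookup* is the sequence $s_0=t$, $s_{i+1}=\pi_i(s_i,x_i)$. We claim that $s_{i+1}=\mathit{recent}(t,x_0\cdots x_i)$. Inductively, if $s_i\ne0$, it is the latest time up to $t$ whose word begins with $x_0\cdots x_{i-1}$, and the claim follows from the definition of $\pi_i$. If $s_i=0$, both sides are $0$. In particular, $x\in M_t$ iff the lookup for $x$ ends at a non-zero time.

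*The program.* Use predicates $\mathtt{ptr}_{j,i}(t,a,b)$, meaning that letter $i$ of $\pi_j(t,a)$ is $b$. They have at most $k+2$ arguments. A lookup is a conjunction of such atoms, with the intermediate times as body variables and one clause for each choice of first letters. Thus both $x\in M_t$ and $x\notin M_t$ can be tested within clause bodies.

At time $0$, the pointers are defined directly. For $t\ne0$, and for $j=0,\dots,k$ in turn, define the following predicates.

- $\mathtt{cand}_j(t,a)$ holds if some $x\in K_t$ has $x_j=a$ and satisfies $\mathtt{new}_i(t,x_i)$ for all $i<j$. Membership in $K_t$ is tested using the original clauses and lookups from $t^-$.
- $\mathtt{beaten}_j(t,a)$ holds if $\mathtt{cand}_j(t,a')$ holds for some $a'<a$.
- $\mathtt{new}_j(t,a)$ holds if $\mathtt{cand}_j(t,a)$ holds and $\mathtt{beaten}_j(t,a)$ does not.

Then define the pointers at $t$. If $\mathtt{new}_j(t,a)$ holds, $\pi_j(t,a)=t$. Otherwise $\pi_j(t,a)$ is the result of looking up $\mathit{new}(t)_0\cdots\mathit{new}(t)_{j-1}a$ from $t^-$. Finally, define each original atom by a lookup from the last time. All these conditions are finite disjunctions of existentially quantified conjunctions of literals, and so can be written as clauses.

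By induction on time, and in the stated order within each time, Fitting's semantics gives every atom its intended value. The only point to check is that a ground body with wrongly guessed times is false, even if it mentions atoms that are still unknown. A wrong value for $t^-$ falsifies a literal about the order. In a lookup from the correct $t^-$, the first wrong value falsifies a pointer atom at a time no later than $t^-$, and that atom has already been decided. The final lookups are made after all pointer atoms have been decided. ∎

For $k\ge3$, therefore, the restriction to unordered databases in Theorem 12 cannot be dropped.

## 8 Conclusions

The stratified floor in the compilation of $DL(\partial_{||})$ can be removed, but on unordered databases this doubles the arity of the derived predicates in the worst case. No other compilation to Datalog$^\neg$ under Fitting's semantics does better, and neither does a translation to $DL(\partial)$. The cost arises already for theories without priorities, strict rules or defeaters, from the need to establish that a recursively defined literal is absent from a closure.

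Three questions remain open. Our lower bound uses an input predicate with $2k$ arguments, and we have not determined the cost when the input predicates also have at most $k$. The proof relies on each definition having a single block of quantifiers, as in clauses and defeasible rules, so it does not settle the corresponding question for fixedpoint logic with arbitrary first-order bodies. Finally, on ordered databases we have only an upper bound, and we do not know whether any increase in arity is needed there when $k\ge2$.
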